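# CERTIFIED UNLEARNING DESPITE UNKNOWN CURVATURE: TWO RANDOM PROBES LOCATE A MINIMIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to certify that a model is close to the minimizer of a loss, the step on which approximate-and-noise unlearning rests. The localization theorem behind the recent UNCLE algorithm requires smoothness, strong convexity, and a Hessian condition at every point of a convex set, and its verifier is specific to regularized logistic regression. We show that for any convex loss it suffices to check one inequality at two points, chosen along a random direction. This test uses no regularizer and no bound on curvature or smoothness, and it can be passed whenever the earlier theorem applies. In dimension $d$, with local condition number $\kappa$ and error probability $\delta$, certifying an accurate estimate takes $O(\sqrt\kappa\log(\kappa d/\delta))$ gradient evaluations. We prove that this is optimal among black-box methods over a wide range of parameters, and that error-free methods need $\Omega(d)$ evaluations. As a consequence, we extend the unlearning guarantee of UNCLE to all convex losses.

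## 1 INTRODUCTION

When training samples have to be withdrawn from a deployed model, one would like to avoid training again. Certified unlearning offers a shortcut: compute a cheap estimate of the retrained model, prove that the two are close, and hide the difference with noise (Guo et al., 2020; Neel et al., 2021; Sekhari et al., 2021).

The proof of closeness is the hard part. A small gradient is not enough, because the loss could be almost flat in a direction that nobody has inspected. Early work excluded this possibility with a strong regularizer. Rubinstein & Hopkins (2026) and Anonymous (2027) showed that curvature near the estimate suffices. Their hypotheses concern every point of a region, however, so each family of losses needs its own analysis before they can be checked. We therefore ask:

> *At how many points must we inspect a convex loss in order to know where its minimizer is?*

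Two suitably chosen random points suffice. We also determine the cost of finding them.

### 1.1 Formal Definition

Let $S$ be a dataset, $T\subseteq S$ a deletion set, and $R=S\setminus T$. The learner $\mathcal M(R)$ returns a fixed minimizer of a convex loss $L_R:\mathbb R^d\to\mathbb R$. Write $Y\approx_{\varepsilon,\delta}Y'$ if $\Pr[Y\in\mathcal E]\le e^\varepsilon\Pr[Y'\in\mathcal E]+\delta$ for every event $\mathcal E$, and likewise with $Y$ and $Y'$ exchanged.

**Definition 1** (Ginart et al., 2019). A procedure $\mathcal U$ performs $(\varepsilon,\delta)$-certified unlearning if $\mathcal U(\mathcal M(S),T)\approx_{\varepsilon,\delta}\mathcal U(\mathcal M(R),\emptyset)$ for all $S$ and $T$.

As in UNCLE, $\mathcal U$ may read the retained samples. We write $B(z,r)$ for a closed Euclidean ball and $\|v\|_P=(v^\top Pv)^{1/2}$. Every statement below transfers to $\|\cdot\|_P$ through the substitution $\theta\mapsto P^{1/2}\theta$.

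### 1.2 Localizing the Retrained Model

Our starting point is the main theorem of Anonymous (2027), which extends a result of Rubinstein & Hopkins (2026) from ellipsoids to convex sets. Let $\mathcal A$ be open, bounded and convex, let $\hat\theta\in\mathcal A$, and let $L$ be strongly convex on $\mathcal A$ with a Lipschitz Hessian. That theorem places a minimizer of $L$ in $\mathcal A$ provided that

$$\hat\theta-\big(\nabla^2L(\theta)\big)^{-1}\nabla L(\hat\theta)\in\mathcal A\qquad\text{for every }\theta\in\mathcal A.\tag{1}$$

UNCLE verifies (1) for logistic regression with a ridge penalty $\lambda>0$, using the explicit form of the Hessian. For other losses, (1) does not come with a verifier.

### 1.3 Our Contributions

**Localization from two probes.** We replace (1) by a condition on two points whose gradients are nearly opposite.

**Definition 2** (Pinned direction). Let $L$ be a real-valued convex function on an open convex set $\mathcal A\subseteq\mathbb R^d$, let $B=B(z,r)\subset\mathcal A$, and let $0<\alpha<1$. A unit vector $u$ is *$\alpha$-pinned in $B$* if there are $\sigma>0$, *probes* $\theta_+,\theta_-\in B$, and subgradients $g_\pm\in\partial L(\theta_\pm)$ such that, for both signs,

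$$\|g_\pm\mp\sigma u\|+\frac{\langle g_\pm,\theta_\pm-z\rangle}{r}\le\alpha\sigma .\tag{2}$$

**Theorem 1.1** (Two-probe localization). *In the setting of Definition 2:*

*(a) Either $L$ attains its minimum on $\mathcal A$ and all its minimizers lie in the interior of $B$, or the $\alpha$-pinned directions are contained in a set of uniform probability at most $\alpha\sqrt d$.*

*(b) If $L$ has a unique minimizer $\theta^\star$ on $\mathcal A$ and $\|z-\theta^\star\|<\alpha r$, then every direction is $\alpha$-pinned.*

Take $\alpha=\delta/\sqrt d$. By (a), exhibiting two probes for one random direction certifies that $B$ contains a minimizer, with error probability at most $\delta$. Under the hypotheses of Anonymous (2027), $\mathcal A$ contains a unique minimizer, so by (b) it contains a ball in which every direction is pinned. Thus their hypotheses imply ours. The converse fails, as $\|\theta\|_1$ and $\|\theta\|^4$ show.

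| | Anonymous (2027) | This paper |
|---|---|---|
| Assumed on $\mathcal A$ | strong convexity, Lipschitz Hessian | convexity |
| To be checked | the Hessian at every point | a subgradient at two points |
| Verifier applies to | ridge logistic regression | every convex loss |
| Error probability | $0$ | any chosen $\delta>0$ |
| Query cost for general losses | not addressed | matching upper and lower bounds |

**Finding the probes.** A point with gradient $b$ minimizes the tilted loss $L-\langle b,\cdot\rangle$. Let Solve$(b)$ be any routine that approximates this minimizer, starting from $\hat\theta$.

> **Algorithm 1: TiltCertificate.** Parameters: $r$, $\alpha$, and a number of repetitions $J$.
> 1. Set $z\leftarrow$ Solve$(0)$ and $\sigma\leftarrow\alpha r/8$. Abstain unless $B(z,r)\subset\mathcal A$.
> 2. Repeat $J$ times: draw a fresh uniform unit vector $u$, set $\theta_\pm\leftarrow$ Solve$(\pm\sigma u)$, and abstain unless $\theta_\pm\in B(z,r)$ and (2) holds.
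> 3. Return $z$.

**Theorem 1.2** (Informal, see Theorem B.1). *With $J=1$ and $\alpha=\delta/\sqrt d$, Algorithm 1 errs with probability at most $\delta$, for every convex loss and every solver. Suppose $L$ has condition number $\kappa$ on a convex set containing $\hat\theta$ and $B(\theta^\star,2r)$, and let $D=\max\{r,\|\hat\theta-\theta^\star\|\}$. Then, with an accelerated solver, the algorithm never abstains and uses*

$$O\Big(\sqrt\kappa\,\log\frac{\kappa dD}{\delta r}\Big)$$

*gradient evaluations.*

The solver is tuned using guesses of the local curvature. These guesses never have to be verified: a wrong guess can make the algorithm abstain, but the bound on its error probability still holds.

**Optimality.** Algorithm 1 is randomized, and it solves the problem more accurately than the radius that it certifies. Both features are necessary.

**Theorem 1.3** (Informal, see Theorem C.1). *Let $d$ be large, $2\le\kappa\le d^{1/8}$ and $\delta\le1/4$. A black-box certifier that errs with probability at most $\delta$ on smooth strongly convex losses needs*

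$$\Omega\big(\min\{d,\ \sqrt\kappa\log(d/\delta)\}\big)$$

*gradient evaluations to accept quadratics of condition number $\kappa$, even when $\hat\theta$ is already within distance $r$ of the minimizer. For $\delta=0$ it needs $\Omega(d)$.*

**The AUNT algorithm.** Algorithm 2, AUNT (A posteriori UNlearning via Tilts), combines our certificate with the noise step of UNCLE. The noise geometry $Q\succ0$ and the radius $\rho$ may depend on the data only through $R$.

> **Algorithm 2: AUNT.**
> 1. If $T=\emptyset$, let $z$ be the current model and go to step 4.
> 2. Compute an estimate $\hat\theta$, such as a Newton step. Choose $P\succ0$ and $r>0$ with $r^2Q\preceq\rho^2P$.
> 3. Run Algorithm 1 on $L_R$ in the norm $\|\cdot\|_P$, with $(\alpha\sqrt d)^J\le\delta/2$, to obtain $z$. If it abstains, retrain: $z\leftarrow\mathcal M(R)$.
> 4. Return a draw from $\mathcal N\big(z,\ 2\log(2.5/\delta)\,\rho^2\varepsilon^{-2}Q^{-1}\big)$.

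**Theorem 1.4.** *For all $\varepsilon,\delta\in(0,1)$ and all convex losses that attain their minima, AUNT performs $(\varepsilon,\delta)$-certified unlearning.*

### 1.4 Related Work

**Unlearning.** The closest works are Anonymous (2027) and Rubinstein & Hopkins (2026). Doikov & Koloskova (2026) treat quasi-self-concordant losses with a uniformly convex regularizer, and also use anisotropic noise. Heinzler et al. (2026) calibrate noise using curvature bounds for the retained data. A single point can certify a minimizer when a bound on third derivatives is known, as in Kantorovich's theorem or in Bach (2010). To our knowledge, no earlier certificate of distance works from convexity alone with a number of gradient evaluations logarithmic in $d$.

**Certificates in numerical analysis.** Random right-hand sides have long been used to estimate condition numbers (Dixon, 1983). Smetana et al. (2019) use them to estimate errors in linear equations without a stability constant. Theorem 1.1 is a nonlinear counterpart of this idea, in which two opposite subgradient inequalities take the place of linearity. Subgradient inequalities also underlie the accuracy certificates of Nemirovski et al. (2010), which bound the objective gap over a known bounded set. Areces et al. (2026) use random tilts for a different task, finding stationary points in stochastic optimization.

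**Lower bounds.** We use the Wishart technique of Braverman et al. (2020). A factor $\log d$ is known to be necessary for eigenvector computation (Simchowitz et al., 2018), and Dereziński et al. (2026) determine the cost of solving linear systems. Our Lemma C.5 is a version of the latter bound, and we claim no novelty for it. The lower bounds on certification come from Lemmas C.3 and C.4.

## 2 UNLEARNING WITHOUT REGULARIZATION

When the Hessian changes little during the Newton step, the probes have a closed form. We illustrate this on logistic regression,

$$L_I(\theta)=\sum_{i\in I}\big[\log(1+e^{x_i^\top\theta})-y_ix_i^\top\theta\big]+\tfrac\lambda2\|\theta\|^2,$$

where $\lambda=0$ is allowed. Let $\theta_0$ minimize $L_S$, and put

$$H=\nabla^2L_R(\theta_0),\qquad \hat\theta=\theta_0-H^{-1}\nabla L_R(\theta_0),\qquad \nu=\|\nabla L_R(\hat\theta)\|_{H^{-1}}.$$

**Proposition 2.1.** *For every $c>0$ there is a constant $C$ with the following property. Let $x_1,\dots,x_n$ be independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\succ0$ and arbitrary labels in $\{0,1\}$. For $k\ge1$ put $\gamma=\sqrt{k(d+k\log n)}/n$, and suppose $d\le n^{2/3}$ and $C(d+k\log n)\le n$. With probability at least $1-2/n$, if $\nabla^2L_S(\theta_0)\succeq cn\Sigma$, then for every $T$ of size at most $k$ we have $\nu\le C\gamma^2\sqrt n$ and*

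$$\|H^{-1/2}\nabla^2L_R(\theta)H^{-1/2}-I\|_{\rm op}\le C\gamma\qquad\text{whenever }\|\theta-\hat\theta\|_H\le4\nu .$$

The proof is in Appendix D. Suppose that $\nu>0$ and $d\gamma\to0$. This covers $k,d\le\sqrt n/\log n$, essentially the regime studied by Rubinstein & Hopkins (2026). Apply Theorem B.1(c) in the norm $\|\cdot\|_H$, with $t=1$, $\alpha=1/(2\sqrt d)$ and $J=\lceil\log_2(1/\delta)\rceil$. The center and the probes are then

$$z=\hat\theta-H^{-1}\nabla L_R(\hat\theta),\qquad\theta_\pm=z\pm\sigma H^{-1/2}u .$$

One further pass over the data computes the $2J$ gradients at the probes, and the test accepts with $r=128Cd\gamma\nu=o(\nu)$. Since $\|z-\hat\theta\|_H=\nu$, this certifies

$$\|\hat\theta-\theta^\star\|_H=(1\pm o(1))\,\nu .$$

So the certificate recovers the true error of the Newton step, including its leading constant, for adversarial deletion sets and without regularization. Because AUNT releases $z$ rather than $\hat\theta$, the error it must mask is a vanishing fraction of the error that UNCLE must mask.

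## 3 DISCUSSION AND LIMITATIONS

**Summary of Our Contributions.** A curvature condition on an entire region can be replaced by a gradient condition at two random points. The resulting certificate applies to all convex losses, and its query cost is optimal in the range of Theorem C.1.

**Future Work.** We do not know the optimal cost when $\kappa>d^{1/8}$, or when $\delta$ is so small that our upper bound exceeds $d$. For nonsmooth losses, Theorem 1.1(b) shows that probes exist, but we have not bounded the cost of finding them.

**Limitations.** Convexity is assumed and is not tested. We work in exact arithmetic and report no experiments. The lower bounds concern black-box access, and known structure can help. For example, given a global strong convexity constant $\lambda$ and local curvature $\mu$, the classical bound $\|\theta-\theta^\star\|\le\|\nabla L(\theta)\|/\lambda$ incurs $\log(\mu/\lambda)$ in place of our $\log(d/\delta)$, and this can be smaller. Likewise, on ridge logistic regression the test in UNCLE is deterministic and uses fewer gradient evaluations than ours, so it can usefully be run first.

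## 4 AI DISCLOSURE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. All proofs appear in Appendices A–D. They have not been machine-checked.

## A PROOF OF THEOREM 1.1 VIA OPPOSITE SUBGRADIENTS

We use three standard facts in the appendices. If $u$ is uniform on the unit sphere of $\mathbb R^d$, $e$ is a fixed unit vector, and $t\ge0$, then

$$\Pr[|\langle u,e\rangle|\le t]\le t\sqrt d,\qquad\Pr[\langle u,e\rangle\ge t]\le e^{-dt^2/2}.\tag{3}$$

The first bound is immediate for $d\le2$, and for $d\ge3$ the density of $\langle u,e\rangle$ is at most $\sqrt{d/(2\pi)}$. For the second, see Ball (1997). Third, an $N\times d$ standard Gaussian matrix $X$ satisfies each of the bounds

$$\sigma_{\max}(X)\le\sqrt N+\sqrt d+t,\qquad\sigma_{\min}(X)\ge\sqrt N-\sqrt d-t\tag{4}$$

except with probability $e^{-t^2/2}$ (Davidson & Szarek, 2001).

The idea of the proof is that each probe confines the minimizer to a half-space. Two nearly opposite half-spaces leave only a thin slab, and a random thin slab is unlikely to contain a given distant point.

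*Proof of Theorem 1.1(a).* The function $L$ is continuous, so it attains its minimum over $B$. We distinguish two cases, which do not depend on $u$.

Suppose no minimizer over $B$ lies on the boundary, and let $p$ be a minimizer over $B$. If some $\theta\in\mathcal A\setminus\operatorname{int}B$ had $L(\theta)\le L(p)$, the segment from $p$ to $\theta$ would meet the boundary of $B$ at a point of value at most $L(p)$. This is impossible, so the first alternative holds.

Otherwise, fix a minimizer over $B$ of the form $p=z+re$ with $\|e\|=1$. Let $u$ be $\alpha$-pinned. Since $\theta_\pm\in B$,

$$\langle g_\pm,p-\theta_\pm\rangle\le L(p)-L(\theta_\pm)\le0 .$$

Therefore, for both signs,

$$\pm\sigma r\langle u,e\rangle=\langle g_\pm,p-z\rangle-\langle g_\pm\mp\sigma u,\ p-z\rangle\le\langle g_\pm,\theta_\pm-z\rangle+r\|g_\pm\mp\sigma u\|\le\alpha\sigma r .$$

All pinned directions thus lie in $\{u:|\langle u,e\rangle|\le\alpha\}$, and (3) gives the second alternative. □

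*Proof of Theorem 1.1(b).* Fix $u$, and let $\theta_\pm$ minimize $L\mp\sigma\langle u,\cdot\rangle$ over $B$. Then $L(\theta_\pm)\le L(\theta^\star)+2\sigma r$. By compactness and uniqueness of the minimizer, $\theta_\pm\to\theta^\star$ as $\sigma\to0$. For small $\sigma$ we therefore have $\|\theta_\pm-z\|<\alpha r$. Both probes are then interior to $B$, so $g_\pm=\pm\sigma u$ is a subgradient of $L$ at $\theta_\pm$. The left side of (2) is at most $\sigma\|\theta_\pm-z\|/r\le\alpha\sigma$. □

**Remarks.** Part (a) also holds for differentiable quasiconvex losses, with $g_\pm=\nabla L(\theta_\pm)$. Its proof uses only continuity, convexity of sublevel sets, and the implication $L(p)\le L(\theta)\Rightarrow\langle\nabla L(\theta),p-\theta\rangle\le0$. There is also an error-free version: pin all $d$ coordinate directions with $\alpha<1/\sqrt d$. This excludes the second case, because every unit vector has a coordinate of magnitude at least $1/\sqrt d$.

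## B THE CERTIFICATION ALGORITHM AND PROOFS OF THEOREMS 1.2 AND 1.4

We say that Algorithm 1 *errs* if it returns $z$ although the first alternative of Theorem 1.1(a) fails for $B(z,r)$.

**Theorem B.1** (Formal version of Theorem 1.2). *Let $L$ be convex on the open convex set $\mathcal A$.*

*(a) For every solver, Algorithm 1 errs with probability at most $(\alpha\sqrt d)^J$.*

*(b) Let $\theta^\star$ be a minimizer, let $K\subseteq\mathcal A$ be a closed convex set containing $\hat\theta$ and $B(\theta^\star,2r)$, and let $D\ge\max\{r,\|\hat\theta-\theta^\star\|\}$. Suppose that, after multiplication by a positive constant, $L$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient on $K$. Let Solve run*

$$t\ge2\sqrt\kappa\,\log\frac{48\kappa^{3/2}D}{\alpha^2r}$$

*steps of the method (5) below. Then Algorithm 1 never abstains, and it uses at most $(2J+1)(t+1)$ gradient evaluations.*

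*(c) Let $\nu\ge\|\nabla L(\hat\theta)\|$ and $B(\hat\theta,4\nu)\subset\mathcal A$. Suppose that $\theta\mapsto\nabla L(\theta)-\theta$ is $G$-Lipschitz on this ball, with $G\le1/2$. Let Solve$(b)$ run $t\ge1$ steps of $\theta\leftarrow\theta-\nabla L(\theta)+b$. If*

$$32\,G^t\nu/\alpha^2\le r\le\nu,$$

*then Algorithm 1 never abstains. Given $\nabla L(\hat\theta)$, it needs $t$ rounds of at most $2J+1$ simultaneous gradient evaluations.*

The hypotheses of Anonymous (2027) imply those of (b) for all small $r$. Indeed, one can take $K$ to be any compact convex subset of $\mathcal A$ that contains $\hat\theta$ and has $\theta^\star$ in its interior.

### B.1 Theorem B.1 implies Theorem 1.4

*Proof of Theorem 1.4.* Fix an event $\mathcal E$. Let $\pi(z)$ be its probability under the Gaussian of step 4 with center $z$. Its probability under $\mathcal U(\mathcal M(R),\emptyset)$ is $\pi^\star=\pi(\mathcal M(R))$, because the covariance depends only on $R$.

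Call $z$ *good* if $\|z-\mathcal M(R)\|_Q\le\rho$. By Theorem B.1(a) and $r^2Q\preceq\rho^2P$, the center used by AUNT is good with probability at least $1-\delta/2$. For a good center, the Gaussian mechanism (Dwork & Roth, 2014, Theorem A.1), applied in the coordinates $Q^{1/2}\theta$, gives

$$\pi(z)\le e^\varepsilon\pi^\star+\delta/2,\qquad\pi^\star\le e^\varepsilon\pi(z)+\delta/2 .$$

Both inequalities hold for all $z$ once we add the indicator that $z$ is not good to their right sides. Taking expectations over $z$ completes the proof. □

### B.2 Proof of Theorem B.1

**Soundness.** Condition on $z$, which is independent of the directions. If the first alternative of Theorem 1.1(a) fails, then returning $z$ requires $J$ independent directions to land in a fixed set of probability at most $\alpha\sqrt d$. This proves (a).

For (b) and (c) we use the following observation.

**Lemma B.2.** *Let $\sigma=\alpha r/8$. If $\|\theta_\pm-z\|\le2\sigma$ and $\|\nabla L(\theta_\pm)\mp\sigma u\|\le\alpha\sigma/2$, then $\theta_\pm\in B(z,r)$ and (2) holds.*

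*Proof.* We have $2\sigma\le r$ and $\|g_\pm\|\le3\sigma/2$. The left side of (2) is therefore at most $\alpha\sigma/2+3\sigma^2/r=7\alpha\sigma/8$. □

**The accelerated solver.** Fix $b$ with $\|b\|\le\sigma$. Let $f=L-\langle b,\cdot\rangle$, and let $\theta_b$ minimize $f$ on $K$. Strong convexity, $\nabla L(\theta^\star)=0$, and optimality of $\theta_b$ give

$$\|\theta_b-\theta^\star\|^2\le\langle\nabla L(\theta_b),\theta_b-\theta^\star\rangle\le\langle b,\theta_b-\theta^\star\rangle .$$

Hence $\|\theta_b-\theta^\star\|\le\sigma$. In particular $\theta_b$ is interior to $K$, so $\nabla L(\theta_b)=b$.

We use a standard form of Nesterov's method whose queries stay in $K$ (see d'Aspremont et al., 2021), and recall its analysis. Put $\tau=\kappa^{-1/2}$ and start from $x=v=\hat\theta$. One step is

$$y=\frac{x+\tau v}{1+\tau},\qquad v^+=\operatorname*{argmin}_{w\in K}\Psi(w),\qquad x^+=(1-\tau)x+\tau v^+,\tag{5}$$

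where

$$\Psi(w)=\tau\Big(f(y)+\langle\nabla f(y),w-y\rangle+\tfrac12\|w-y\|^2\Big)+\tfrac{1-\tau}2\|w-v\|^2 .$$

We have $x^+-y=\tau\big(v^+-(1-\tau)v-\tau y\big)$. The quadratic upper bound for $f$ at $y$, together with convexity of $f$ and of $\|\cdot\|^2$, then gives

$$f(x^+)\le(1-\tau)f(x)+\Psi(v^+).$$

Since $\Psi$ and $f$ are $1$-strongly convex,

$$\Psi(v^+)+\tfrac12\|v^+-\theta_b\|^2\le\Psi(\theta_b)\le\tau f(\theta_b)+\tfrac{1-\tau}2\|v-\theta_b\|^2 .$$

Thus the potential $f(x)-f(\theta_b)+\frac12\|v-\theta_b\|^2$ contracts by the factor $1-\tau$ in each step. It starts at no more than $\kappa\|\hat\theta-\theta_b\|^2\le4\kappa D^2$, and it is always at least $\frac12\|x-\theta_b\|^2$. Solve$(b)$ returns the final $x$, so

$$\|\mathrm{Solve}(b)-\theta_b\|\le3\sqrt\kappa\,D\,e^{-t/(2\sqrt\kappa)}\le\frac{\alpha^2r}{16\kappa}=\frac{\alpha\sigma}{2\kappa}.$$

Apply this with $b=0$ and $b=\pm\sigma u$. We obtain $B(z,r)\subseteq K$, $\|\theta_\pm-z\|\le2\sigma$, and $\|\nabla L(\theta_\pm)\mp\sigma u\|\le\alpha\sigma/2$. Lemma B.2 proves (b).

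**The unit-step solver.** Fix $b$ with $\|b\|\le\sigma\le\nu$. Let $\theta_j(b)$ be the iterates, and let $h_j=\nabla L(\theta_j(b))-b$. While the iterates lie in $B(\hat\theta,4\nu)$,

$$\|h_{j+1}\|=\|\nabla L(\theta_{j+1})-\nabla L(\theta_j)-(\theta_{j+1}-\theta_j)\|\le G\|h_j\| .$$

Since $\|h_0\|\le2\nu$ and $G\le1/2$, the step lengths sum to at most $4\nu$. By induction, the iterates never leave the ball, and

$$\|h_t\|\le2G^t\nu\le\alpha^2r/16=\alpha\sigma/2 .$$

For $b=0$ the step lengths sum to at most $2\nu$, so $B(z,r)\subset\mathcal A$. Finally,

$$\|\theta_{j+1}(b)-\theta_{j+1}(0)\|\le G\|\theta_j(b)-\theta_j(0)\|+\sigma,$$

which gives $\|\theta_\pm-z\|\le2\sigma$. Lemma B.2 applies. The $2J+1$ runs do not depend on one another, so their gradients can be evaluated together. This proves (c). □

## C STATEMENT AND PROOF OF THEOREM 1.3 VIA WISHART MATRICES

We normalize $\hat\theta=0$ and $r=1$. A *certifier* is a randomized algorithm that makes at most $m$ adaptive queries for the value and gradient of $L$, and then returns a point or abstains.

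- It is *$\delta$-sound* if, for every $C^\infty$ strongly convex $L$ on $\mathbb R^d$, it returns a point at distance more than $1$ from $\theta^\star$ with probability at most $\delta$. The strong convexity constant is not specified.
- It is *$\kappa$-complete* if it returns a point with probability at least $2/3$ on every quadratic with $I\preceq\nabla^2L\preceq\kappa I$ and $\|\nabla L(0)\|\le1$.

On these quadratics $0$ is already a correct answer, so the whole cost is that of certification. Let $m^\star(d,\kappa,\delta)$ be the least $m$ for which a sound and complete certifier exists. Put

$$\omega=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\Lambda=1+\frac{\log(d/\delta)}{\log(1/\omega)} .$$

For $\kappa\ge3/2$, the quantity $\Lambda$ is of order $\sqrt\kappa\log(d/\delta)$.

**Theorem C.1** (Formal version of Theorem 1.3). *There are absolute constants $c,C,d_0>0$ such that, for $d\ge d_0$, $1<\kappa\le d^{1/8}$ and $0<\delta\le1/4$,*

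$$c\min\{d,\Lambda\}\le m^\star(d,\kappa,\delta)\le C\Lambda,\qquad m^\star(d,\kappa,0)\ge cd .$$

### C.1 Proof sketch of Theorem C.1

We run the certifier on a random quadratic. Each query lowers the conditional probability of an almost flat direction by at most a factor $\omega^{O(1)}$, which yields the term $\log(1/\delta)$.

For the term $\log d$, we alter the loss so that its minimizer moves in a random direction. The alteration is unlikely to be noticed unless a query has a gradient polynomially small in $d$. On a random quadratic, reaching such a point takes $\Omega(\log d/\log(1/\omega))$ queries.

### C.2 Proof of Theorem C.1

Fix a $\delta$-sound and $\kappa$-complete certifier, where $0\le\delta\le1/4$. Below, $o(1)$ refers to $d\to\infty$, uniformly in the other parameters. We set up the random instance, prove four lemmas, and then combine them.

Let $N=\lceil d/\omega^4\rceil$ and $s=N(1-\omega)^2$. Let $W=X^\top X$ for an $N\times d$ standard Gaussian matrix $X$, and call its law $\mathrm{Wis}(N,d)$. Define

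$$L_W(\theta)=\frac{\theta^\top W\theta}{2s}-\langle e_1,\theta\rangle,\qquad\text{so that }\theta^\star=sW^{-1}e_1 .$$

Let $\mathcal G$ be the event $sI\preceq W\preceq\kappa sI$. It says that all singular values of $X$ lie between $(1-\omega)\sqrt N$ and $(1+\omega)\sqrt N$. Since $\omega\sqrt N-\sqrt d\ge\sqrt d\,(1/\omega-1)\ge2\sqrt{d/\kappa}$, the bounds (4) give $\Pr[\mathcal G]=1-o(1)$. By completeness, for large $d$,

$$\Pr[\text{the certifier returns a point on }L_W]\ge1/2 .\tag{6}$$

Fix $M$ with $m+1\le M\le d/2$. Orthonormalize $e_1$ followed by the successive queries, and pad the list to obtain $v_1=e_1,v_2,\dots,v_M$. Let $V_j=\operatorname{span}(v_1,\dots,v_j)$. Let $\mathcal H_j$ consist of the certifier's random seed and $Wv_1,\dots,Wv_j$. Then $\mathcal H_j$ determines $v_{j+1}$, all queries lie in $V_M$, and $\mathcal H_M$ determines the output.

Let $Z_j$ be the Schur complement of $W$ on $V_j^\perp$. The first assertion below is the rectangular form of an observation of Braverman et al. (2020).

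**Lemma C.2** (What remains unknown). *Given $\mathcal H_j$, the matrix $Z_j$ has law $\mathrm{Wis}(N-j,d-j)$. The projection of $\theta^\star$ onto $V_j^\perp$ is $sZ_j^{-1}w_j$, where $w_j$ is determined by $\mathcal H_j$, $w_0=e_1$, and*

$$w_{j+1}=w_j^\perp-\langle w_j,v_{j+1}\rangle\,\zeta/\chi .\tag{7}$$

*Here $w_j^\perp$ is the projection of $w_j$ onto $V_{j+1}^\perp$. Given $\mathcal H_j$, the vector $\zeta$ is standard Gaussian on $V_{j+1}^\perp$, and $\chi^2$ is an independent chi-square variable with $N-j$ degrees of freedom. In particular, $w_M\ne0$ almost surely.*

*Proof.* We use induction on $j$. The matrix $W-(0\oplus Z_j)$ is determined by $\mathcal H_j$, so learning $Wv_{j+1}$ amounts to learning $Z_jv_{j+1}$.

Choose an orthonormal basis of $V_j^\perp$, determined by $\mathcal H_j$, that starts with $v_{j+1}$. By rotation invariance, $Z_j$ in this basis has the law of $[a,Y]^\top[a,Y]$, where the column $a$ and the matrix $Y$ are standard Gaussian. Put $\chi=\|a\|$ and $\zeta=Y^\top a/\chi$. Then

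$$Z_j=\begin{pmatrix}\chi^2&\chi\zeta^\top\\ \chi\zeta&Z_{j+1}+\zeta\zeta^\top\end{pmatrix},\qquad Z_{j+1}=Y^\top\big(I-aa^\top/\chi^2\big)Y .$$

Conditioning on $a$ shows that $\chi$, $\zeta$ and $Z_{j+1}$ are independent with the stated laws. Only $\chi$ and $\zeta$ are revealed. Eliminating the first unknown from the system $Z_jy=w_j$ gives (7). □

**Lemma C.3** (Dependence on $\delta$). *If $M$ is even, then $\delta\ge\omega^{5M}/2$.*

*Proof.* Put $p=(N-d+1)/2$. Let $F$ be the chi-square distribution function with $2p$ degrees of freedom. There is $c_p>0$ such that $F(x)\le c_px^p$ for all $x>0$, and $F(x)/x^p\to c_p$ as $x\to0$.

We need one fact about $Z\sim\mathrm{Wis}(N-j,d-j)$. For a fixed unit vector $a$, in an orthonormal basis starting with $a$,

$$Z^{-1}a=(1,-\beta)/U,\tag{8}$$

where $U$ has distribution function $F$, the vector $\beta$ has a density, and the two are independent. To see this, regress the first column of the Gaussian factor of $Z$ on the other columns. Block inversion gives (8), with $\beta$ the coefficient vector and $U$ the squared norm of the residual. Given the other columns, $\beta$ is a nondegenerate Gaussian, and $U$ is an independent chi-square variable with $N-d+1$ degrees of freedom.

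Draw $\xi\sim\mathcal N(0,I_d)$ independently of everything else. Let $\mathcal E_x$ be the event that the certifier returns a wrong point and $\xi^\top W^{-1}\xi\ge1/x$. Soundness holds for each fixed $W$ and $\xi$, so (8) gives

$$\Pr[\mathcal E_x]\le\delta\,\mathbb E\,F(x\|\xi\|^2)\le\delta\,c_px^p\,\mathbb E\|\xi\|^{2p}.\tag{9}$$

For a lower bound, write $W$ and $\xi=(\xi_1,\xi_2)$ in blocks along $V_M\oplus V_M^\perp$, and put $\xi'=\xi_2-W_{21}W_{11}^{-1}\xi_1$. Block inversion gives

$$\xi^\top W^{-1}\xi\ge\xi'^\top Z_M^{-1}\xi' .$$

Condition on $\mathcal H_M$ and $\xi$, and suppose that the certifier returns $z$. Almost surely $\xi'\ne0$ and $w_M\neq0$. Apply (8) to $Z_M$ with $a=\xi'/\|\xi'\|$. On the event $U\le x\|\xi'\|^2$ we have $\xi^\top W^{-1}\xi\ge1/x$, and also

$$\|\theta^\star\|\ge s\,|\langle a,Z_M^{-1}w_M\rangle|\ge\frac{s\,|\langle(1,-\beta),w_M\rangle|}{x\|\xi'\|^2}.$$

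The last numerator is almost surely positive and is independent of $U$. Hence the last expression exceeds $\|z\|+1$ with probability tending to $1$ as $x\to0$, and in that case $z$ is wrong. Therefore

$$\liminf_{x\to0}\ x^{-p}\Pr[\mathcal E_x\mid\mathcal H_M,\xi]\ge c_p\|\xi'\|^{2p}.$$

Jensen's inequality in $\xi_1$ gives $\mathbb E[\|\xi'\|^{2p}\mid\mathcal H_M]\ge\mathbb E\|\xi_2\|^{2p}$. Fatou's lemma, (6) and (9) now yield

$$\delta\ge\frac12\cdot\frac{\mathbb E\|\xi_2\|^{2p}}{\mathbb E\|\xi\|^{2p}}=\frac12\prod_{j=1}^{M/2}\frac{d-2j}{N+1-2j}.$$

The equality uses that a chi-square variable with $q$ degrees of freedom has $p$-th moment $2^p\,\Gamma(q/2+p)/\Gamma(q/2)$. Since $d-2j\ge d/2$,

$$\frac{N+1-2j}{d-2j}\le1+\frac{2(N+1-d)}d\le\Big(\frac{N+1}d\Big)^2\le\omega^{-10}.$$

The last step uses $(N+1)/d\le\omega^{-4}(1+2/d)$ and $1/\omega\ge1+2/\sqrt\kappa\ge 1+2/d$. □

The next lemma holds for each instance separately. It shows that a sound certifier with few queries must locate the minimizer far more accurately than it certifies.

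**Lemma C.4** (Hiding a distant minimizer). *Let $f$ be $C^\infty$ with $I\preceq\nabla^2f\preceq\kappa I$, and let $\eta>0$. Run a $\delta$-sound certifier on $f$. The probability that it returns a point while all its queries satisfy $\|\nabla f(\theta)\|\ge\eta$ is at most*

$$\delta+m\exp\Big(-\frac{d\eta^2}{512\kappa^2}\Big)+e^{-d/8}.$$

*Proof.* Translate so that $f$ has its minimum at $0$, with value $0$. Its convex conjugate $\phi$ is $C^\infty$, with $I/\kappa\preceq\nabla^2\phi\preceq I$, $\phi(0)=0$, and $\phi(g)\ge\|g\|^2/(2\kappa)$.

Put $h=\eta^2/(32\kappa)$. Choose a $C^\infty$ convex function $\psi$ with $\psi(t)=|t|$ for $|t|\ge h/2$. For a unit vector $e$, define

$$q(g)=2\langle g,e\rangle+\frac{\|g\|^2}{4\kappa}+h,\qquad\phi_e=\frac{\phi+q+\psi(\phi-q)}2 .$$

Thus $\phi_e$ is a smoothed maximum of $\phi$ and $q$. Since $|\psi'|\le1$ and $\psi''\ge0$, its Hessian is a convex combination of $\nabla^2\phi$ and $\nabla^2q$, plus a positive semidefinite matrix. Hence $\nabla^2\phi_e\succeq I/(2\kappa)$. Also $\phi_e=\phi$ outside a compact set, so $\nabla^2\phi_e$ is bounded. The conjugate $f_e$ of $\phi_e$ is therefore $C^\infty$ and strongly convex. Near $0$ we have $\phi_e=q$, so the minimizer of $f_e$ is $\nabla\phi_e(0)=2e$.

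Consider a point $\theta$ whose gradient $g=\nabla f(\theta)$ satisfies

$$\|g\|\ge\eta,\qquad\langle g,e\rangle\le\frac{\eta\|g\|}{16\kappa}.\tag{10}$$

Then $\phi(g)-q(g)\ge\|g\|^2/(8\kappa)-h\ge3h$. Hence $\phi_e=\phi$ near $g$, and so $f_e=f$ near $\theta$.

Now draw $e$ uniformly, independently of the run on $f$, and condition on a run in the event of the lemma, with output $z$. By (3), all its queries satisfy (10) except with probability $m\exp(-d\eta^2/(512\kappa^2))$. When they do, the run on $f_e$ with the same seed is identical and also returns $z$.

This answer is correct for $f_e$ only if $\|z-2e\|\le1$. That forces $z\ne0$ and $\langle z/\|z\|,e\rangle\ge1/2$, which has probability at most $e^{-d/8}$ by (3). Soundness for $f_e$, averaged over $e$, completes the proof. □

**Lemma C.5** (Small gradients take time to find). *If $M\le\sqrt d$, then with probability $1-o(1)$ every $\theta\in V_M$ satisfies $\|\nabla L_W(\theta)\|\ge\omega^{3M}/\kappa$.*

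*Proof.* Put $\tau=d^{-1/4}$. By (3) and chi-square concentration, each step of (7) satisfies

$$|\langle w_j^\perp,\zeta\rangle|\le\tau\|w_j^\perp\|\|\zeta\|,\qquad\|\zeta\|^2\ge(1-\tau)d,\qquad\chi^2\le(1+\tau)N,$$

except with conditional probability $e^{-\Omega(\sqrt d)}$. So these bounds hold in all $M$ steps with probability $1-o(1)$. Using also $d/N\ge(1-\tau)\omega^4$, we obtain

$$\|w_{j+1}\|^2\ge(1-\tau)\Big(\|w_j^\perp\|^2+\langle w_j,v_{j+1}\rangle^2\frac{\|\zeta\|^2}{\chi^2}\Big)\ge(1-\tau)^4\omega^4\|w_j\|^2\ge\omega^6\|w_j\|^2 .$$

The last step holds for large $d$ because $\omega\le1-\kappa^{-1/2}\le1-4\tau$. Thus $\|w_M\|\ge\omega^{3M}$.

On $\mathcal G$ we have $Z_M\preceq\kappa sI$. For $\theta\in V_M$ it follows that

$$\|\nabla L_W(\theta)\|\ge\|\theta-\theta^\star\|\ge s\|Z_M^{-1}w_M\|\ge\omega^{3M}/\kappa .\qquad\square$$

*Proof of Theorem C.1.* For the upper bound, use Theorem B.1 with $J=1$, $\alpha=\delta/\sqrt d$ and $r=1$. If $\kappa\ge3/2$, apply part (b) with $K=\mathbb R^d$ and $D=1$. If $\kappa<3/2$, apply part (c) with $\nu=1$ and $G=\kappa-1$. In that case $G\le\min\{1/2,5\omega\}$, so $G^4\le\omega$. In both cases $t=O(\Lambda)$ steps suffice.

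For the lower bound, Lemma C.4 with $f(\theta)=\|\theta\|^2/2$ first shows that $m\ge1$. Next, suppose that

$$m+1\le\frac{\log d}{24\log(1/\omega)},\tag{11}$$

and take $M=m+1$. Since $\log(1/\omega)\ge2/\sqrt\kappa$, we have $M\le\sqrt d$. By Lemma C.5, with probability $1-o(1)$ all queries have gradient norm at least $d^{-1/8}/\kappa\ge\kappa d^{-3/8}$. Apply Lemma C.4 with $\eta=\kappa d^{-3/8}$ to each $W$ in $\mathcal G$, and average over $W$. The certifier then returns a point with probability at most

$$\delta+\sqrt d\,e^{-d^{1/4}/512}+o(1)<1/2,$$

which contradicts (6). So (11) is false.

Finally, let $M$ be the even member of $\{m+1,m+2\}$, so that $M\le3m$. If $M>d/2$, then $m>d/6$. Otherwise Lemma C.3 applies. It excludes $\delta=0$, and for $0<\delta\le1/4$ it gives $\omega^{5M}\le2\delta\le\sqrt\delta$, that is,

$$M\ge\frac{\log(1/\delta)}{10\log(1/\omega)} .$$

Together with $m\ge1$ and the failure of (11), this proves both lower bounds. □

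## D PROOF OF PROPOSITION 2.1

A linear change of variables makes $\Sigma=I$. The regularizer remains quadratic, so it cancels in differences of Hessians. We write $\lesssim$ for inequalities up to a factor depending only on $c$. Let $X$ be the design matrix, and let $X_T$ consist of its rows in $T$.

With probability at least $1-2/n$,

$$\max_{|T|\le k}\|X_T\|_{\rm op}^2\lesssim d+k\log n,\qquad\sup_{\|a\|=1}\|Xa\|_3\lesssim n^{1/3}.\tag{12}$$

The first bound follows from (4) with $t^2=2(k+1)\log n$ and a union bound over the at most $n^k$ sets of size $k$. For the second, Chevet's inequality (Vershynin, 2018, Section 8.7) bounds the expected supremum by $O(\sqrt d+n^{1/3})$, and $\sqrt d\le n^{1/3}$. The supremum is a $1$-Lipschitz function of $X$, so it exceeds its mean by $\sqrt{2\log n}$ with probability at most $1/n$.

The first three derivatives of the scalar logistic loss are bounded by $1$ in absolute value. For $C$ large enough, (12) therefore gives

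$$H\succeq(cn-\|X_T\|_{\rm op}^2)I\succeq(cn/2)I .$$

Since $\nabla L_S(\theta_0)=0$, we also have $\|\nabla L_R(\theta_0)\|\le\sqrt k\,\|X_T\|_{\rm op}$. Hence $\|\hat\theta-\theta_0\|_H\lesssim\gamma\sqrt n$.

For all $\theta$ and $a$, Hölder's inequality and (12) give

$$\big|a^\top(\nabla^2L_R(\theta)-H)a\big|\le\sum_{i=1}^n|\langle x_i,\theta-\theta_0\rangle|\,\langle x_i,a\rangle^2\lesssim n\|\theta-\theta_0\|\|a\|^2\lesssim\frac{\|\theta-\theta_0\|_H}{\sqrt n}\|a\|_H^2 .\tag{13}$$

By the definition of the Newton step,

$$\nabla L_R(\hat\theta)=\int_0^1\big[\nabla^2L_R\big(\theta_0+t(\hat\theta-\theta_0)\big)-H\big](\hat\theta-\theta_0)\,dt .$$

So (13) yields $\nu\lesssim\|\hat\theta-\theta_0\|_H^2/\sqrt n\lesssim\gamma^2\sqrt n$, which is the first claim. Since $\gamma\le1$, every $\theta$ with $\|\theta-\hat\theta\|_H\le4\nu$ satisfies $\|\theta-\theta_0\|_H\lesssim\gamma\sqrt n$. Applying (13) once more gives the second claim. □
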